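# Almost Global Stabilization of Nonlinear Negative Imaginary Systems under Slow Periodic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital control of a continuous-time nonlinear negative imaginary (NI) plant is considered, with a zero-order hold of fixed and arbitrarily long period. The plant is assumed to be locally Lipschitz and detectable in continuous time, with a radially unbounded storage function and a finite DC gain bound. For all but countably many periods, position feedback with a slowly decreasing gain and dead band is shown to keep the origin stable and to make it attract almost every initial state. The channels may run on separate clocks. Outside a plant-dependent set of periods of Hausdorff dimension zero, the controller needs no model beyond the DC gain bound. Examples show that neither the exceptional periods nor the exceptional states can be avoided in general. The NI property cannot be replaced by passivity: an analytic, zero-state observable passive plant is given for which, at every period, no held input steers any state outside a certain disc to the origin.

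## 1. INTRODUCTION

Negative imaginary (NI) systems theory (Lanzon and Petersen, 2008; Petersen and Lanzon, 2010) explains why positive position feedback robustly damps a flexible structure whose actuators and sensors are colocated. Its nonlinear form (Ghallab et al., 2018; Shi et al., 2021) rests on the energy balance $\dot V\le u^\top\dot y$, where $V$ is a storage function, $u$ is the input and $y$ is the output.

Shi et al. (2023) showed that this balance survives zero-order hold (ZOH) sampling exactly, and built a digital control theory on it. Their Lyapunov argument holds for every sampling period. Convergence, however, is deduced from an assumption on the *sampled* plant, their Assumption 1, which excludes motions that look constant at the sampling instants.

For linear plants, which are treated further in Shi and Petersen (2024) and Shi et al. (2024, 2026), this is essentially a minimality condition. By the theorem of Kalman, Ho and Narendra (1963), sampling destroys minimality only at a discrete set of periods. For nonlinear plants, the assumption can fail at every period. The Duffing oscillator $\ddot y+y+y^3=u$ has free oscillations of every sufficiently small period. Hence, whatever the sampling period, one of them produces samples that are all zero. This raises the question of whether a nonlinear NI plant that can be damped in continuous time can still be damped digitally at a given rate.

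General results on nonlinear sampled-data control give semiglobal practical stability under sufficiently fast sampling (Clarke et al., 1997; Nešić et al., 1999). Passivity-based designs require a period below a threshold (Mattioni et al., 2021) or detectability of the discrete-time model (Byrnes and Lin, 1994). Karafyllis and Kravaris (2007) obtain global results under reachability hypotheses. Karafyllis and Krstic (2012) allow arbitrarily sparse measurements when the input is adjusted continuously, but their general ZOH result assumes that a sampled stabilizer exists. The nonlinear versions of the Kalman–Ho–Narendra theorem in Sontag and Sussmann (1982) and Sontag (1986) concern accessibility.

This paper answers the question for locally Lipschitz NI plants with a radially unbounded storage function, a finite DC gain bound and continuous-time detectability. The plant need not be analytic, input-affine or lossless. There are three contributions.

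(i) For all but countably many periods, however long, a decentralized position feedback with a dead band stabilizes the plant from almost every initial state. A fixed gain and dead band give semiglobal practical convergence with finitely many input changes. If both decrease slowly enough, the convergence is asymptotic.

(ii) Outside a plant-dependent set of periods of Hausdorff dimension zero, one explicit schedule of decrease serves all plants. This schedule is extremely slow, and no rate of convergence is claimed.

(iii) The exceptions and the NI hypothesis are needed. Some states can be unstabilizable at every period, and any countable set of periods can obstruct bounded control. For passive plants, almost global stabilization can be impossible at every period, even with full state information and unbounded inputs.

Several ingredients are borrowed. The Lyapunov function is that of Shi et al. (2023), and the exact work balance over a hold interval also appears in Stramigioli et al. (2005). The controller combines send-on-delta transmission (Miskowicz, 2006) with periodic event triggering (Heemels et al., 2013). The counting of bad periods uses the large sieve. It is related to the dilation theorems of Glasner (1979) and Alon and Peres (1992), and to the fact that an ergodic flow has only countably many nonergodic time maps (Pugh and Shub, 1971).

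Section 2 describes the plants. Section 3 shows that few periods can hide a persistent oscillation. Section 4 contains the stabilization theorems, which are the main results. Section 5 gives the counterexamples, and Section 6 concludes.

*Notation:* $\mathbb N$ is the set of nonnegative integers, $\iota=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean norm. Lebesgue outer measure on $\mathbb R^n$ is written $\mu$, and "almost every" refers to $\mu$. The symbol $\langle a\rangle$ denotes an integer nearest to $a$. The number of times that $\log_2$ must be applied to $k$ to obtain a value at most one is $\log^*k$.

## 2. NONLINEAR NI PLANTS

Consider the plant
$$
\dot x=f(x,u),\qquad y=h(x),\tag{1}
$$
where $x\in\mathbb R^n$ and $u,y\in\mathbb R^p$. Here $f$ is locally Lipschitz and $h$ is of class $C^1$.

**Definition 1** (NI systems; Shi et al., 2023). The system (1) is NI if there is a positive definite $C^1$ function $V$ such that every solution with a constant input $v$ satisfies
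$$
V(x(t))-V(x(0))\le v^\top\big(y(t)-y(0)\big),\qquad t\ge0.\tag{2}
$$

**Assumption 1.** The system (1) is NI, $V$ is radially unbounded, and $\|h(x)\|^2\le2\gamma V(x)$ for some $\gamma>0$ and all $x$.

We call $\gamma$ a DC gain bound. For a minimal linear NI plant $G(s)$ with no pole at the origin, one can take $\gamma=\lambda_{\max}(G(0))$. Under Assumption 1, inequality (2) gives
$$
\sqrt{V(x(t))}\le\sqrt{V(x(0))}+\sqrt{2\gamma}\,\|v\|.\tag{3}
$$
Hence solutions with piecewise constant inputs exist for all $t\ge0$.

**Definition 2** (quiet motions). A quiet motion is a solution of (1) on $[0,\infty)$ with $u\equiv0$ and constant output.

**Assumption 2.** Every quiet motion converges to the origin.

This is zero-state detectability from $\dot y$, the usual hypothesis of continuous-time damping control (Jurdjevic and Quinn, 1978; Byrnes et al., 1991). Neither assumption involves sampling.

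**Lemma 1.** *Suppose Assumption 1 holds and the compact set $K$ contains no quiet motion. Then there is a positive integer $\nu$ with the following property. If a solution has a constant input of norm at most $1/\nu$ and stays within distance $1/\nu$ of $K$ on an interval of length $\nu$, then the range of some output $y_i$ on that interval has length greater than $1/\nu$.*

**Proof.** Otherwise there is a counterexample on $[0,\nu]$ for each $\nu$. A subsequence of their initial states converges. By continuous dependence, the unforced solution from the limit stays in $K$ and has constant output, which is a contradiction. ∎

## 3. PATHOLOGICAL SAMPLING PERIODS

In this section, we show that for most periods, the samples of almost every solution reveal any persistent oscillation of its output.

**Definition 3** (pathological periods). A state is *hidden* at the period $T>0$ under the constant input $v$ if the solution starting from it has the following property. For some channel $i$, compact interval $I$ and $\tau\in(0,T]$,
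$$
y_i(\tau+kT)\in I\ \text{ for all }k\in\mathbb N,\qquad\text{but}\qquad
\limsup_{L\to\infty}\frac1L\int_0^L\operatorname{dist}(y_i(t),I)\,dt>0.
$$
The period $T$ is *pathological* if the hidden states have positive measure for some $v\in\mathbb Q^p$. The set of pathological periods is denoted by $\mathcal P$.

We need the following form of the large sieve inequality.

**Lemma 2** (Montgomery and Vaughan, 1974). *If the real numbers $\xi_1,\dots,\xi_N$ are pairwise at least $d>0$ apart and $g$ is square integrable on $[0,L]$, then*
$$
\sum_{l=1}^N\Big|\int_0^Lg(t)e^{2\pi\iota\xi_lt}\,dt\Big|^2\le\Big(L+\frac1d\Big)\int_0^L|g(t)|^2\,dt.
$$

**Proof.** This is the dual form of the mean value estimate in Corollary 2 of that paper. ∎

The next lemma bounds the number of periods at which one signal can go unseen. The bound does not grow with the length of the signal.

**Lemma 3.** *Given $b,\Lambda,\delta>0$, there are constants $m$ and $L_0$ such that the following holds for all $L\ge L_0$. Let $w:[0,L]\to[0,\infty)$ have Lipschitz constant $\Lambda$ and satisfy $\int_0^Lw\,dt\ge\delta L$. Let $T_1,\dots,T_N\in(0,b]$ be pairwise at least $1/L$ apart. If, for each $l$, the function $w$ vanishes on $(\tau_l+T_l\mathbb Z)\cap(0,L)$ for some $\tau_l$, then $N\le m$.*

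**Proof.** Put
$$
\epsilon=\frac{\delta}{4b},\qquad M=\Big\lceil\frac{\Lambda^2}{\epsilon^2}\Big\rceil,\qquad L_0=2b+\frac{2\Lambda b^2}{\delta}.
$$
Consider the sawtooth function
$$
\beta(s)=s-\lfloor s\rfloor-\tfrac12=-\sum_{q\ge1}\frac{\sin2\pi qs}{\pi q},
$$
where the series converges in mean square, and let $\beta_l(t)=\beta((t-\tau_l)/T_l)$. Since $w$ vanishes at the jumps of $\beta_l$, the product $\beta_lw$ is absolutely continuous on $(0,L)$. Its derivative is $w/T_l+\beta_l\dot w$. Every point of $[0,L]$ is within distance $b$ of a zero of $w$, so $|\beta_lw|\le\Lambda b/2$. Integration gives
$$
\Big|\int_0^L\beta_l\dot w\,dt\Big|\ge\frac{\delta L}{b}-\Lambda b\ge2\epsilon L.\tag{4}
$$

The harmonics of $\beta_l$ with $q>M$ have total mean square at most $1/(2\pi^2M)$. The integral of the square of their sum over $[0,L]$ is therefore at most $(L+b)/(2\pi^2M)\le L/M$. By the Cauchy–Schwarz inequality, they contribute at most $\Lambda L/\sqrt M\le\epsilon L$ to (4).

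Let $F(\xi)=\int_0^L\dot w(t)e^{2\pi\iota\xi t}\,dt$. The remaining harmonics give $\sum_{q\le M}|F(q/T_l)|/(\pi q)\ge\epsilon L$. Since $\sum_q(\pi q)^{-2}\le1$, it follows that
$$
\sum_{q=1}^M|F(q/T_l)|^2\ge\epsilon^2L^2.\tag{5}
$$
For fixed $q$, the numbers $q/T_l$ are at least $1/(b^2L)$ apart. Lemma 2 then gives $\sum_l|F(q/T_l)|^2\le(1+b^2)\Lambda^2L^2$. Summing (5) over $l$ yields $N\epsilon^2\le M(1+b^2)\Lambda^2$, so we can take $m=(1+b^2)M^2$. ∎

We now introduce finite-time versions of the set of hidden states. An *index* is a triple $\alpha=(i,I,r)$, where $i$ is a channel, $I$ is a compact interval with rational endpoints and $r$ is a positive integer. There are countably many indices.

For $\|v\|\le r$, $T>0$ and a positive integer $L$, let $Y_\alpha(v,T,L)$ be the set of initial states with $V\le r$ for which, under the input $v$, the function $w(t)=\operatorname{dist}(y_i(t),I)$ satisfies:

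- (A) $\int_0^Lw\,dt\ge L/r$;
- (B) $w$ vanishes on $(\tau+T\mathbb Z)\cap(0,L)$ for some $\tau\in[0,T]$.

This set is compact. For a positive integer $s$, let $\mathcal U_s$ consist of the vectors $v\in\mathbb Q^p$ with $\|v\|\le1$ whose entries have denominators at most $s$. It has at most $(3s^2)^p$ elements.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *The set $\mathcal P$ is at most countable. If $T\notin\mathcal P$, then $\mu(Y_\alpha(v,T,L))\to0$ as $L\to\infty$, for every index $\alpha=(i,I,r)$ and every rational $v$ with $\|v\|\le r$.*
2. *There is a set $\mathcal P'\supseteq\mathcal P$ of Hausdorff dimension zero such that, for every $T\notin\mathcal P'$ and every index $\alpha$,*
$$
\max_{v\in\mathcal U_s}\mu\big(Y_\alpha(v,T,2^{s^3})\big)\le2^{-s^2}\quad\text{for all large }s.\tag{6}
$$

**Proof.** Fix $\alpha=(i,I,r)$ and a positive integer $b$. By (3), all solutions with $V(x(0))\le r$ and a constant input of norm at most $r$ remain in one compact set. Hence the functions $w$ above have a common Lipschitz constant. Take $m$ and $L_0$ from Lemma 3 with $\delta=1/r$, and put $C=m\,\mu\{V\le r\}$.

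(1) Let $Y_\alpha(v,T)$ be the set of states that belong to $Y_\alpha(v,T,L)$ for infinitely many $L$. For such a state, compactness of $[0,T]$ shows that (B) holds for all $L$ with a single $\tau$. The state is therefore hidden. Conversely, every hidden state lies in $Y_\alpha(v,T)$ for some index, as is seen by slightly enlarging $I$ and taking $r$ large.

Suppose one state lies in $Y_\alpha(v,T_l)$ for distinct $T_1,\dots,T_N\le b$. Condition (A) does not involve the period, and it holds for arbitrarily large $L$. We can thus choose such an $L\ge L_0$ for which the periods are at least $1/L$ apart. Lemma 3 gives $N\le m$. Integrating this bound over $\{V\le r\}$, we obtain
$$
\sum_l\mu\big(Y_\alpha(v,T_l)\big)\le C
$$
for every finite family of distinct periods in $(0,b]$. Only countably many periods can therefore give a positive measure. Taking the union over $b$, $\alpha$ and rational $v$ shows that $\mathcal P$ is at most countable.

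If $T\notin\mathcal P$, the reverse Fatou lemma gives
$$
\limsup_{L\to\infty}\mu\big(Y_\alpha(v,T,L)\big)\le\mu\big(Y_\alpha(v,T)\big)=0.
$$

(2) Let $L=2^{s^3}\ge L_0$ and $v\in\mathcal U_s$. In the same way, Lemma 3 gives $\sum_l\mu(Y_\alpha(v,T_l,L))\le C$ for periods in $(0,b]$ that are at least $1/L$ apart. Among the periods for which this measure exceeds $2^{-s^2}$, a maximal $1/L$-separated family thus has at most $C2^{s^2}$ members.

Consequently, the periods in $(0,b]$ that violate the inequality in (6) at a given large $s$ are covered by $C(3s^2)^p2^{s^2}$ intervals of length $2^{1-s^3}$. For every $d>0$,
$$
\sum_s(3s^2)^p\,2^{s^2}\,2^{d(1-s^3)}<\infty.
$$
The periods that violate it for infinitely many $s$ therefore form a set of Hausdorff dimension zero. Let $\mathcal P'$ be the union of $\mathcal P$ and these sets over all $b$ and $\alpha$. ∎

**Remark 1.** Replacing $f$ by $\theta f$, with $\theta>0$, replaces $\mathcal P$ by $\theta^{-1}\mathcal P$. Hence a prescribed period is nonpathological for all but countably many time scalings of a given plant.

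## 4. STABILIZATION BY DEAD BAND FEEDBACK

Theorem 1 does not by itself give convergence, because feedback can attract an open set of states to a null set of hidden ones. Section 5 shows that this happens for a linear controller. We prevent it by using a dead band, which limits the number of input changes, and rounding, which limits the number of input values.

Channel $i$ is sampled at the instants $t_k^i=\tau_i+kT_i$, $k\in\mathbb N$, where $0\le\tau_i<T_i$. The periods and offsets are fixed, and a single common clock is a special case. Choose a rational number $\kappa$ with
$$
0<\kappa\le\frac1{2p\gamma},
$$
and a nondecreasing sequence of positive integers $j_k=O(k)$, called the *levels*. The measurement is
$$
\tilde y_k^i=y_i(t_k^i)+e_k^i,\qquad|e_k^i|\le\frac1{8j_k},
$$
where the errors are otherwise arbitrary. The controller of channel $i$ stores one number. It starts from $c_0^i=0$ and is given by
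$$
c_{k+1}^i=\begin{cases}\langle j_k\tilde y_k^i\rangle/j_k,&\text{if }|\tilde y_k^i-c_k^i|>1/j_k,\\ c_k^i,&\text{otherwise},\end{cases}\tag{7a}
$$
$$
u_i(t)=\frac{\kappa}{j_k}\,c_{k+1}^i,\qquad t\in[t_k^i,t_{k+1}^i),\tag{7b}
$$
with $u_i=0$ before $t_0^i$. The first case in (7a) is called an *update*. At an update,
$$
|y_i(t_k^i)-c_k^i|\ge\frac7{8j_k},\qquad|y_i(t_k^i)-c_{k+1}^i|\le\frac5{8j_k}.\tag{8}
$$
At every sampling instant,
$$
|y_i(t_k^i)-c_{k+1}^i|\le\frac2{j_k}.\tag{9}
$$
A *closed-loop solution* is a solution of (1) and (7) for any admissible errors.

**Remark 2.** With a constant level $j$ and exact measurements, (7) is a step advanced NI system in the sense of Shi et al. (2023), with storage function $\kappa c^2/(2j)$. As in that paper, the input is computed from the current sample without delay.

The first two lemmas hold for all periods.

**Lemma 4.** *Suppose Assumption 1 holds, and write $V_0=V(x(0))$. Every closed-loop solution satisfies*
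$$
V(x(t))\le2V_0,\qquad|c_k^i|\le4\sqrt{\gamma V_0},\qquad\sum_{\text{updates}}\frac1{j_k^3}\le\frac{11V_0}{\kappa},\tag{10}
$$
*where the sum runs over the updates of all channels. If $j_k\to\infty$, then $u(t)\to0$ and $V(x(t))$ converges.*

**Proof.** On $[t_k^i,t_{k+1}^i)$, put $g_i=\kappa/j_k$ and $c_i=c_{k+1}^i$. Before $t_0^i$, put $g_i=\kappa$ and $c_i=0$. Then $u_i=g_ic_i$. Define
$$
W=V(x)-\sum_ig_i\sigma_i,\qquad\sigma_i=c_iy_i-\tfrac12c_i^2=\tfrac12y_i^2-\tfrac12(y_i-c_i)^2.
$$
Initially $W=V_0$. Also, $\sigma_i\le\gamma V(x)$ by Assumption 1.

Between sampling instants, $W$ is nonincreasing by (2). At a sampling instant of channel $i$, change $g_i$ first and $c_i$ second. Lowering $g_i$ by $\Delta g$ raises $W$ by at most $\gamma V(x)\Delta g$. By (8), an update then raises $\sigma_i$ by at least $3/(16j_k^2)$, and so lowers $W$ by at least $3\kappa/(16j_k^3)$.

Let $D(t)$ be the sum of these lower bounds up to time $t$, and let $\bar V(t)$ be the maximum of $V(x(\cdot))$ on $[0,t]$. Then
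$$
W(t)+D(t)\le V_0+\gamma\bar V(t)\sum_i\big(\kappa-g_i(t)\big),\qquad
V(x(t))\le W(t)+\gamma\bar V(t)\sum_ig_i(t).
$$
Since $p\kappa\gamma\le1/2$, we obtain $V(x(t))+D(t)\le V_0+\bar V(t)/2$. Hence $\bar V\le2V_0$ and $D\le2V_0$. This proves the first and third bounds in (10).

It follows that $|y_i|\le\bar y:=2\sqrt{\gamma V_0}$. At the first update of a channel, (8) gives $7/(8j_k)\le\bar y$, and this remains true at later steps. By (8) again, every stored value has modulus at most $\bar y+5\bar y/7\le2\bar y$.

Finally, $W$ is bounded and its total increase is finite, so it converges. If $j_k\to\infty$, then $u\to0$ and $W-V\to0$. ∎

**Lemma 5.** *Suppose Assumption 1 holds and let $R>0$. There is a constant $C$ such that the following holds for every integer $s\ge2$ and every $S\subseteq\mathbb R^n$. The initial states with $V\le R$ from which some closed-loop solution has $x(s)\in S$ form a set of outer measure at most $2^{Cs\log s}\mu(S)$.*

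**Proof.** There are $O(s)$ sampling instants in $[0,s]$. At each of them, the stored value is a fraction with denominator $O(s)$ and modulus at most $4\sqrt{\gamma R}$, which leaves $O(s^2)$ possibilities. Hence at most $2^{O(s\log s)}$ input functions occur on $[0,s]$.

By (10), the states and inputs remain in a fixed compact set. Let $\Lambda$ be a Lipschitz constant of $f$ on that set. For two such solutions with the same input, Gronwall's inequality in reversed time gives
$$
\|x(0)-x'(0)\|\le e^{\Lambda s}\|x(s)-x'(s)\|.
$$
Each input function therefore accounts for a set of initial states of outer measure at most $e^{n\Lambda s}\mu(S)$. Summing over the input functions proves the lemma. ∎

We first consider a fixed level, for which the controller is time invariant.

**Theorem 2.** *Suppose Assumption 1 holds, no $T_i$ lies in $\mathcal P$, and $j_k\equiv j$. Then for almost every initial state, every closed-loop solution has the following properties.*

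1. *There are at most $11j^3V_0/\kappa$ updates. If $\bar c_i$ is the final stored value of channel $i$ and $I_i=[\bar c_i-2/j,\bar c_i+2/j]$, then the continuous-time output satisfies*
$$
\lim_{L\to\infty}\frac1L\int_0^L\sum_i\operatorname{dist}(y_i(t),I_i)\,dt=0.\tag{11}
$$
2. *Suppose Assumption 2 also holds, and let $0<\epsilon<R$. If $V_0\le R$ and $j\ge j^*$, then $V(x(t))\le\epsilon$ for all large $t$. Here $j^*$ depends only on the plant, $\gamma$, $R$ and $\epsilon$, and not on the periods.*

**Proof.** (1) Let $S$ be the set of states that are hidden at one of the periods $T_i$ under some rational input. It is a null set. By Lemma 5, for almost every initial state, no closed-loop solution meets $S$ at an integer time $s\ge2$.

The number of updates is bounded by (10). Take an integer $s\ge2$ later than the last update and all the offsets. From time $s$ on, the input is a constant rational vector $\bar u$. By (9), the samples of channel $i$ then lie in $I_i$. Since $x(s)\notin S$, we obtain (11).

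(2) By (11), there are times $s_l\to\infty$ such that the integral of $\sum_i\operatorname{dist}(y_i,I_i)$ over $[s_l,s_l+l]$ is at most $1/l$. A subsequence of $x(s_l)$ converges. The solution from its limit under the input $\bar u$ lies in the $\omega$-limit set of $x(\cdot)$, and it satisfies $y_i(t)\in I_i$ for all $i$ and all $t\ge0$.

By Assumption 2, the set $K=\{\epsilon/4\le V\le2R\}$ contains no quiet motion. Take $\nu$ from Lemma 1. By (10), we can choose $j^*$ so that $j\ge j^*$ implies
$$
4/j\le1/\nu,\qquad\|\bar u\|\le\min\big\{1/\nu,\sqrt{\epsilon/(8\gamma)}\big\}.
$$
The limit solution cannot then remain in $K$. As it satisfies $V\le2R$, it enters the open set $\{V<\epsilon/4\}$. Hence $V(x(t_1))<\epsilon/4$ for some $t_1\ge s$. By (3), $V(x(t))\le\epsilon$ for all $t\ge t_1$. ∎

We now let the level grow and obtain asymptotic convergence.

**Theorem 3.** *Suppose Assumption 1 holds and no $T_i$ lies in the countable set $\mathcal P$. Then there is a nondecreasing unbounded function $\lambda$, depending only on the plant and the periods, with the following property. If*
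$$
j_k\to\infty\qquad\text{and}\qquad j_k^3=o(\lambda(k)),\tag{12}
$$
*then for almost every initial state, the $\omega$-limit set of every closed-loop solution contains a quiet motion. If Assumption 2 also holds, then*
$$
V(x(t))\le2V(x(0))\ \text{ for every }x(0),\qquad x(t)\to0\ \text{ for almost every }x(0).
$$
*If no $T_i$ lies in the set $\mathcal P'$ of Hausdorff dimension zero, then one can take $\lambda=\log^*$, whatever the plant.*

**Proof.** *Step 1: blocks of time.* There are integers $L(s)\ge s$ such that, for every index $\alpha=(i,I,r)$,
$$
\max_{v\in\mathcal U_s}\mu\big(Y_\alpha(v,T_i,L(s))\big)\le2^{-s^2}\quad\text{for all large }s.\tag{13}
$$
Indeed, enumerate the indices and use Theorem 1(1) to satisfy this inequality for the first $s$ of them. Define
$$
s_0=1,\qquad s_{l+1}=s_l+L(s_l),\qquad\lambda(t)=\#\{l:s_l\le t\},
$$
and call the intervals $[s_l,s_{l+1}]$ *blocks*. Since $s_{l+1}\ge2s_l$, we have $\lambda(t)=O(\log t)$ and $\lambda(at)\le\lambda(t)+O(1)$ for each fixed $a>0$.

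If no $T_i$ lies in $\mathcal P'$, we take $L(s)=2^{s^3}$, by Theorem 1(2). Then $s_{l+1}\le2^{2^{s_l}}$ for large $l$, which gives $\log^*k\le2\lambda(k)+O(1)$. In this case $j_k^3=o(\log^*k)$ implies $j_k^3=o(\lambda(k))$. The last assertion of the theorem therefore follows from the others.

*Step 2: the input is constant on infinitely many blocks.* Call an update or a change of level in any channel an *event*. Let $J(t)$ be the largest level used up to time $t$. By (12),
$$
J(t)^3=o\big(\lambda(t/\min_iT_i)\big)=o(\lambda(t)).
$$
By (10), the number of events in $[0,t]$ is at most
$$
11V_0J(t)^3/\kappa+pJ(t)=o(\lambda(t)).
$$
This interval contains $\lambda(t)-1$ complete blocks, and each event lies in at most two blocks. Hence every closed-loop solution has infinitely many blocks without an event.

*Step 3: the exceptional initial states.* For an index $\alpha=(i,I,r)$, let
$$
S_{\alpha,s}=\bigcup_{v\in\mathcal U_s}Y_\alpha(v,T_i,L(s)).
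$$
Fix a positive integer $R$, and consider the initial states with $V\le R$ from which some closed-loop solution has $x(s)\in S_{\alpha,s}$. By (13) and Lemma 5, for large $s$ they have outer measure at most
$$
2^{Cs\log s}(3s^2)^p\,2^{-s^2}.
$$
These bounds are summable. Apply the Borel–Cantelli lemma and take the union over $R$ and $\alpha$. We obtain a null set of initial states outside which every closed-loop solution satisfies
$$
\text{for each }\alpha,\quad x(s)\in S_{\alpha,s}\ \text{ for only finitely many integers }s.\tag{14}
$$

*Step 4: the limit set.* Consider a closed-loop solution satisfying (14). Its $\omega$-limit set $K$ is compact and attracts it. Suppose $K$ contains no quiet motion, and take $\nu$ from Lemma 1.

Let $[s,s+L(s)]$ be a block without an event, and let $v$ be the constant input on it. If the block is late enough, then:

- $L(s)\ge\nu$, and the solution stays within $1/\nu$ of $K$ on the block;
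- $\|v\|\le1/\nu$, and every level in use is at least $16\nu$;
- $v\in\mathcal U_s$, because its entries have denominators $O(J(s)^2)=O(\log s)$.

Let $I_i$ be the closed interval of length $1/(2\nu)$ centred at a multiple of $1/(4\nu)$ nearest to the stored value of channel $i$. By (9), all samples of this channel in the block lie in $I_i$.

By Lemma 1, each subinterval of length $\nu$ contains a time at which some $y_i$ is farther than $1/(4\nu)$ from $I_i$. Since $\dot y$ is bounded, the integral of $\sum_i\operatorname{dist}(y_i,I_i)$ over that subinterval is at least some $\delta>0$ that is independent of the block. The block contains at least $L(s)/(2\nu)$ nonoverlapping subintervals of this length. Hence, for some $i$,
$$
\int_s^{s+L(s)}\operatorname{dist}(y_i(t),I_i)\,dt\ge\frac{\delta L(s)}{2p\nu}.
$$
Fix an integer $r\ge\max\{2V_0,2p\nu/\delta\}$. We have shown that $x(s)\in S_{\alpha,s}$ for $\alpha=(i,I_i,r)$.

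The stored values are bounded, so only finitely many indices arise in this way. By Step 2, one of them arises for infinitely many $s$. This contradicts (14), so $K$ contains a quiet motion.

Under Assumption 2, the closed set $K$ then contains the origin. Since $V(x(t))$ converges by Lemma 4, its limit is zero, and $x(t)\to0$. The bound on $V$ is part of (10). ∎

For example, the levels $j_k=1+\lfloor(\log^*k)^{1/4}\rfloor$ give one controller for all plants that satisfy Assumptions 1 and 2 with the same $p$ and $\gamma$. Only the exceptional periods and states depend on the plant.

We specialize the result to a standard mechanical system. Consider $N$ positive masses with displacements $q_1,\dots,q_N$, and let $q_0=0$ represent a wall. Spring $l$ has a $C^2$ potential $U_l(q_l-q_{l-1})$, where $U_l(0)=U_l'(0)=0$ and $U_l''\ge k_0>0$. There is no friction. The force $u$ acts on the last mass, and $y=q_N$.

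**Corollary 1.** *For all but countably many sampling periods, the controller (7), with $\gamma=N/k_0$ and levels satisfying (12), brings this chain asymptotically to rest from almost every initial state. For the Duffing oscillator $\ddot y+y+y^3=u$, this holds at every period.*

**Proof.** The total energy $V$ is radially unbounded and satisfies $\dot V=u\dot y$. Also, $y^2\le N\sum_l(q_l-q_{l-1})^2\le2NV/k_0$. In a quiet motion, the last mass is at rest, so the last spring carries no force and $q_{N-1}=q_N$. Repeating this argument along the chain gives $q_N=\dots=q_0=0$. Thus Theorem 3 applies.

For the Duffing oscillator with a constant input, all orbits other than the equilibrium are periodic. Their period is an analytic function of the energy and tends to zero at infinity, so it is not constant. Given $T$, only countably many orbits have a period commensurate with $T$, and their union is null. On every other orbit the samples are dense, so none of its states is hidden. Hence $\mathcal P$ is empty. ∎

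## 5. SHARPNESS AND THE CASE OF PASSIVE SYSTEMS

In this section, the plants have one input, which is held on the intervals $[kT,(k+1)T)$. We first examine the exceptions in Theorem 3. For a smooth positive function $\Omega$, consider
$$
\dot y=\Omega(E)z,\qquad\dot z=\Omega(E)(u-y),\qquad E=\tfrac12(y^2+z^2)-uy.\tag{15}
$$
With $V=(y^2+z^2)/2$ we have $\dot V=u\dot y$. Assumptions 1 and 2 hold with $\gamma=1$. Under a constant input, $E$ is constant and the state rotates about $(u,0)$ with angular speed $\Omega(E)$.

**Theorem 4.**

1. *Let $\Omega(E)=e^E$. Then (15) has no pathological period. Nevertheless, for every $T$, some nonzero state returns to itself at all sampling instants, whatever the held input. Also, for every $T$ and $0<g<1/2$, the linear law $u_k=gy(kT)$ fails to give convergence to the origin on a nonempty open set of initial states.*
2. *Given any periods $T_1,T_2,\dots$, there is a smooth positive $\Omega$ with the following property. For each $l$ and each $\bar u>0$, there is a nonempty open subset of $\{2l<V<2l+1\}$ whose states return to themselves at all instants $kT_l$, under every held input with $|u|\le\bar u$.*

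**Proof.** (1) For fixed $u$ and $T$, the number $Te^E/(2\pi)$ is irrational except on countably many circles. As in Corollary 1, $\mathcal P$ is empty.

Choose $E_*>0$ such that $A=Te^{E_*}$ is a multiple of $2\pi$. The state $(0,\sqrt{2E_*})$ has $E=E_*$ for every $u$, so it returns to itself after each period.

Under the linear law, write $x_k=(y_k,z_k)$ for the sampled state and put $d_k=V(x_k)-gy_k^2-E_*$. Near the ellipse $d=0$, the angle of rotation in one period is $Ad_k+O(d_k^2)$ modulo $2\pi$. Hence
$$
\|x_{k+1}-x_k\|=O(|d_k|),\qquad y_{k+1}-y_k=Az_kd_k+O(d_k^2).
$$
The energy balance gives $d_{k+1}-d_k=-gy_{k+1}(y_{k+1}-y_k)$, and therefore
$$
d_{k+1}=(1-gAy_kz_k)d_k+O(d_k^2).
$$
Take a point of the ellipse at which $0<gAyz<1$. While the state is near this point, $|d_k|$ decreases geometrically, so its total displacement is $O(|d_0|)$. All sampled solutions that start close enough thus remain near the point and converge to the ellipse.

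(2) Choose $\Omega$ equal to $2\pi/T_l$ on $[2l,2l+1]$ for each $l\ge1$. If $|V-2l-\tfrac12|<\tfrac14$ and $\bar u|y|<\tfrac14$, then $E\in[2l,2l+1]$ for all $|u|\le\bar u$. The state then makes exactly one turn in each period. ∎

Part (1) shows that "almost every" cannot be replaced by "every" in Theorem 3, for any controller. Part (2) shows that "countable" cannot be improved for controllers whose inputs are bounded on bounded sets of initial states. In particular, the exceptional periods can be dense, in contrast to the linear case.

It is well known that ZOH sampling does not preserve the passivity inequality. The next result shows that it can also destroy almost global stabilizability of a passive plant, at all periods. Consider the analytic system on $\mathbb R^2$
$$
\dot x=\sqrt{\log(2+\|x\|^2)}\;Qx+\frac{u\,x_1}{\sqrt{1+\|x\|^2}}\,(x-Qx),\qquad
y=\frac{x_1\|x\|^2}{\sqrt{1+\|x\|^2}},\tag{16}
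$$
where $Q$ is the counterclockwise rotation by $\pi/2$. With $V=\|x\|^2/2$ we have $\dot V=uy$, so (16) is passive. It is zero-state observable, since $u\equiv0$ and $y\equiv0$ imply $x\equiv0$. By LaSalle's principle, the continuous-time feedback $u=-y$ makes the origin globally asymptotically stable.

**Theorem 5.** *For every $T>0$, there is an $R>0$ such that the following holds for (16). If $\|x(0)\|\ge R$, then $\|x(kT)\|\ge R$ for all $k\in\mathbb N$ and every input that is constant on the intervals $[kT,(k+1)T)$.*

**Proof.** Write $x=e^\rho(\cos\theta,\sin\theta)$. Then
$$
\dot\rho=u\,a(\rho)\cos\theta,\qquad\dot\theta=\omega(\rho)-\dot\rho,\tag{17}
$$
where $a(\rho)=e^\rho/\sqrt{1+e^{2\rho}}<1$ and $\omega(\rho)=\sqrt{\log(2+e^{2\rho})}$. For constant $u$, solutions exist for all real times. Let $\Gamma$ be a primitive of $\omega/a$, and put $H=\Gamma(\rho)-u\sin\theta$. By (17),
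$$
\dot H=\dot\rho^2/a\ge\dot\rho^2.\tag{18}
$$

As $\rho\to\infty$, we have $a\to1$, $\omega\to\infty$ and $\omega'\to0$. We can therefore choose $\rho_*$ such that $\omega_*=\omega(\rho_*)$ satisfies $\omega_*T=2\pi N$ for an integer $N\ge2$, and such that on $[\rho_*-\pi,\rho_*+\pi]$,
$$
a\ge\tfrac12,\qquad\omega\le2\omega_*,\qquad|\omega'|\le\eta,\qquad\text{where }\eta T<\frac1{12\pi}.\tag{19}
$$
We claim that no solution with a constant input $u\ne0$ has $\rho(0)=\rho(T)=\rho_*$. Suppose there is one.

We first show that $|\rho-\rho_*|\le\pi$ on $[0,T]$. At a zero of $\dot\rho$, we have $\cos\theta=0$ and $\ddot\rho=-ua\omega\sin\theta\ne0$. Thus $H=\Gamma(\rho)+|u|$ at interior local minima of $\rho$, and $H=\Gamma(\rho)-|u|$ at interior local maxima. By (18), successive minima are nondecreasing, and so are successive maxima.

During a single descent of $\rho$, the sign of $\cos\theta$ is fixed, so $\theta$ changes by at most $\pi$. Since $\rho+\theta$ increases, $\rho$ falls by at most $\pi$. The first local minimum ends a descent from a value at least $\rho_*$. The last local maximum starts a descent to a value at most $\rho_*$. This proves the bound, so (19) applies along the solution.

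Let $D=\int_0^T|\dot\rho|\,dt$. By (17) and (19),
$$
\theta(T)-\theta(0)=\int_0^T\omega\,dt=2\pi N+\zeta,\qquad|\zeta|\le\eta T\min\{\pi,D\}.\tag{20}
$$
In particular, $\theta$ advances by more than $2\pi(N-1)\ge2\pi$. It therefore reaches a value above $\theta(0)$ at which $u\cos\theta=|u|$. When it first does so, $\dot\theta\ge0$, which gives $|u|a\le\omega$. Hence $|u|\le4\omega_*$, and $|\dot\theta|\le6\omega_*$ on $[0,T]$. It follows that
$$
D\ge\frac{|u|}2\int_0^T|\cos\theta|\,dt
\ge\frac{|u|}{12\omega_*}\int_0^T|\cos\theta|\,\dot\theta\,dt
\ge\frac{4(N-1)|u|}{12\omega_*}\ge\frac{|u|T}{12\pi}.
$$
On the other hand, (18), (20) and the Cauchy–Schwarz inequality give
$$
\frac{D^2}T\le H(T)-H(0)\le|u||\zeta|\le|u|\eta TD.
$$
Thus $D\le|u|\eta T^2<|u|T/(12\pi)$. This contradiction proves the claim.

Now fix $u\ne0$ and let $R=e^{\rho_*}$. By the claim, $\rho(T)-\rho_*$ has one sign for all solutions that start on the circle $\|x\|=R$. If the initial angle satisfies $-u\sin\theta=|u|$, then (18) gives $\Gamma(\rho(T))\ge\Gamma(\rho_*)$. The sign is therefore positive.

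The time-$T$ map $\Phi$ is a homeomorphism of the plane that fixes the origin. If $B$ is the open disc of radius $R$, then $\Phi^{-1}(B)$ is connected, contains the origin and does not meet the circle. Hence $\Phi^{-1}(B)\subseteq B$. The same inclusion holds for $u=0$, since $\|x\|$ is then constant. The theorem follows by induction on $k$. ∎

**Remark 3.** Integrating the output of (16) gives a system with the NI energy balance, but with a storage function that does not depend on the new output. This is free body motion. Hence the exclusion of such motion in Assumption 1 cannot simply be dropped.

## 6. CONCLUSION

We have considered locally Lipschitz NI plants with a radially unbounded storage function and a finite DC gain bound. For these plants, continuous-time detectability suffices for almost global stabilization by ZOH position feedback at all but countably many sampling periods. The controller is decentralized and needs no common clock. Outside a plant-dependent set of periods of Hausdorff dimension zero, it needs no model beyond the DC gain bound. Both kinds of exception occur, and the corresponding statement for passive plants is false. The proofs give no settling time, and the asymptotic result uses a very slow growth of the levels. Finding the fastest admissible growth, and convergence rates for particular classes of plants, remains open.
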